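\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\newcommand{\cav}{\operatorname{cav}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Variable-Length Coding with Requested Repetitions: The Codeword Length Needed for Capacity on Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incremental redundancy system built on a code of finite block-length $N$ must repeat symbols once the codeword is used up. Earlier achievability results make this rare by taking $N$ larger than the expected latency $\ell$. This paper studies zero-error variable-length feedback codes with termination in which the receiver chooses, once every $I$ channel uses, which symbols of a fixed codeword are sent next. For a binary-input discrete memoryless channel with capacity $C>0$, we show that the critical block-length is $d\ell$, where $d$ is the total variation distance between the two output distributions. For fixed $\delta>0$, any $N\geq(d+\delta)\ell$ supports $\ell C-O(I)$ nats, while $N\leq(d-\delta)\ell$ forces a loss linear in $\ell$. Capacity can therefore be reached with an underlying code of any rate below $C/d$. For every binary-input memoryless channel and $I=o(N)$ we also determine the entire first-order tradeoff between code rate and latency. It is attained by superposition codes with a two-threshold request rule. In contrast, on a binary-input discrete channel without erasure outputs, i.i.d.\ random codebooks of rate above $C$ lose throughput under every request rule. For larger input alphabets we obtain bounds only.
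\end{abstract}

\section{Introduction}
Feedback lets a transmission end as soon as the receiver has learned enough. Polyanskiy et al.\ \cite{PPV} showed that variable-length feedback codes with termination (VLFT codes) convey $\ell C-O(1)$ nats without error at expected latency $\ell$, where $C$ is the capacity. Their codewords are infinitely long. An actual incremental redundancy system draws its symbols from a code of some finite block-length $N$ \cite{Hagenauer}. Chen, Williamson and Wesel \cite{CWW} asked what this restriction costs, and what it costs to decode only once every $I$ symbols. They gave the expansion $\ell C-O(I)$ for $N$ somewhat larger than $\ell$, so that the underlying code has rate below capacity.

When the code rate is above capacity, symbols must be sent more than once. The receiver can combine the copies \cite{Chase}. It can also ask for the symbols of which it is least sure, as in Shea's reliability-based hybrid ARQ \cite{Shea} and in recent learned protocols \cite{Vejling}. One expects any such scheme to lose throughput, because a second look at a symbol that was not erased is normally worth less than the first. We know of no earlier determination of the best throughput over all codes and all request rules.

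The loss is in fact avoidable. Consider a binary symmetric channel (BSC) with crossover probability $p$, and form each codeword by flipping the bits of a cloud center with the same probability $p$. Choose the number of cloud centers so that the center can be decoded after each bit has been sent once. The receiver then has two equally reliable reports on every bit, one from the channel and one from the center. Where they disagree, the bit is again uniformly distributed, and repeating it conveys a full $C$ nats.

This paper finds how far this effect can be taken on binary-input channels. We determine the shortest block-length that still permits throughput $C$, and the first-order throughput at every shorter block-length. The result is a coding theorem for hybrid ARQ with symbol-by-symbol requests.

\section{Previous Work and Main Results}
\subsection{Previous Work}
Channels are stationary and memoryless, with a finite input alphabet $\mc X$ and capacity $C>0$. The output law for input $x$ is $P_x$. The channel is a discrete memoryless channel (DMC) if the output alphabet $\mc Y$ is finite. Otherwise $P_x(y)$ is a density and sums over $y$ are integrals. Logarithms are natural, $h$ is the binary entropy function, $[x]^+=\max\{x,0\}$, and $\E[X;A]=\E[X1_A]$. Mutual information is written $\ms I(\cdot\,;\cdot)$, since $I$ is the decoding period.

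Let $J(\pi)$ be the mutual information of one channel use with input law $\pi$, and let $\pi'$ be the random posterior law of the input after that use. For a function $v$ of the input law, set
\begin{equation}
\ms Tv(\pi)=\E[v(\pi')].
\end{equation}
When $\mc X=\{0,1\}$ we identify $\pi$ with $\pi(1)$. In that case $J=h-\ms Th$ is strictly concave, so it has a unique maximizer $\pi^*\in(0,1)$.

\begin{definition}[\cite{PPV}]
An $(\ell,M,\epsilon)$ VLFT code has a message $W$ uniform on $\{1,\dots,M\}$, common randomness $U$ independent of $W$, inputs $X_s=f_s(U,W,Y^{s-1})$, estimates $g_s(U,Y^s)$, and a stopping time $\tau\geq1$ of the filtration $\sigma\{U,W,Y^s\}$. It must satisfy $\E[\tau]\leq\ell$ and $\P[g_\tau(U,Y^\tau)\neq W]\leq\epsilon$.
\end{definition}

\begin{theorem}[\cite{PPV}, Thms.\ 10 and 11]
\label{thm:PPV}
On a DMC, the largest size $M_t^*(\ell)$ of an $(\ell,M,0)$ VLFT code satisfies
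\begin{equation}
\ell C-O(1)\leq\log M_t^*(\ell)\leq\ell C+\log(\ell+1)+1.
\end{equation}
\end{theorem}

The closest work to ours is \cite{CWW} and its extended version \cite{CWSW}. Their codes send a length-$N$ codeword in a fixed order and start over if decoding fails. They state the lower bound $\ell C-O(I)$ for $N=\ell+\Omega(\log\ell)$, and they remark that combining the repeated symbols would help. Later papers treat a strict deadline with periodic decoding \cite{Kim}, a bounded number of decoding times \cite{YKE}, and the logarithmic term when the receiver terminates \cite{Yavas}. Those papers do not concern transmissions that typically outlast the codeword.

Several of our tools come from elsewhere. The codebooks use Cover's superposition coding \cite{Cover}. Permuter and Weissman \cite{PW} use a first layer of a source description to decide which measurements the decoder takes, and our layers steer the requests in a similar way. Concave envelopes describe protocols with arbitrarily many rounds in \cite{MaIshwar,BGPW}. Waiting for a martingale that cannot jump over its targets is the idea behind Skorokhod's embedding \cite{Skorokhod}. Tentative decisions are checked as in \cite{YI}, using Wald's sequential test \cite{Wald}.

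\subsection{Problem Statement and Main Results}
We let the receiver choose which code symbols are sent and ask two questions:
\begin{enumerate}
\item[(i)] How small can $N$ be if the throughput is to approach $C$?
\item[(ii)] What is the best throughput when $N$ is smaller still?
\end{enumerate}

\begin{definition}
An $(\ell,M,N,I,\epsilon)$ \emph{request code} is an $(\ell,M,\epsilon)$ VLFT code with codewords $\ms c(U,w)\in\mc X^N$ such that
\begin{equation}
X_s=\ms c_{r_s}(U,W),\qquad \tau\in\{I,2I,\dots\}.
\end{equation}
Here the request $r_s\in\{1,\dots,N\}$ is a function of $U$ and the first $I\lfloor(s-1)/I\rfloor$ outputs. For $\ell\geq I$, let $M_r^*(\ell,N,I)$ be the largest $M$ for which such a code exists with $\epsilon=0$.
\end{definition}

The transmitter never re-encodes. It stores one codeword and sends the entries that are asked for. Cyclic requests give the repeated transmission of \cite{CWW}. General requests need more feedback than acknowledgments do, and the output feedback of the VLFT model supplies it.

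For a binary-input channel define
\begin{equation}
\label{eq:d}
d=1-\sum_y\min\{P_0(y),P_1(y)\},
\end{equation}
the total variation distance between $P_0$ and $P_1$. The answer to (i) is the following.

\begin{theorem}
\label{thm:critical}
Fix a binary-input DMC with $C>0$ and fix $\delta>0$. There are constants $c_1,c_2>0$ such that for all $\ell\geq I\geq1$:
\begin{enumerate}
\item[(a)] if $N\geq(d+\delta)\ell$, then
\begin{equation}
\log M_r^*(\ell,N,I)\geq\ell C-c_1I;
\end{equation}
\item[(b)] if $N\leq(d-\delta)\ell$, then
\begin{equation}
\label{eq:loss}
\log M_r^*(\ell,N,I)\leq\ell(C-c_2)+\log(\ell+1)+1.
\end{equation}
\end{enumerate}
\end{theorem}

Whenever $d<1$, the expansion of \cite{CWW} thus holds with codewords shorter than $\ell$ by a constant factor. By Thm.~\ref{thm:PPV}, these codes are within $O(I+\log\ell)$ nats of the best unrestricted VLFT code. The critical code rate is $C/d$, which is $C/(1-2p)$ on a BSC with $p<1/2$.

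The answer to (ii) is stated through a Markov chain with three parameters $\theta=(a,\pi_1,b)$, where $0<a\leq\pi_1\leq b<1$. The chain starts at $\pi_1$. Given $\pi_j$, draw the posterior $\pi'$ after one channel use with input law $\pi_j$, and set
\begin{equation}
\label{eq:chain}
\pi_{j+1}=\begin{cases}
\pi' & \text{if } a\leq\pi'\leq b,\\
a \text{ w.p. } \frac{\pi'}{a},\text{ else } 0 & \text{if }\pi'<a,\\
b \text{ w.p. } \frac{1-\pi'}{1-b},\text{ else } 1 & \text{if }\pi'>b.
\end{cases}
\end{equation}
The states $0$ and $1$ are absorbing. Let $T$ be the number of steps spent in $[a,b]$, and define
\begin{align}
t(\theta)&=\E[T],\qquad R(\theta)=\E\sum_{j=1}^TJ(\pi_j),\\
G(\lambda)&=\sup_\theta\,[R(\theta)-\lambda t(\theta)]^+,\\
F(t)&=\inf_{\lambda>0}\{\lambda t+G(\lambda)\}.
\end{align}
Concavity of $h$ gives $\E h(\pi_{j+1})\leq\E h(\pi_j)-\E J(\pi_j)$, so $R(\theta)\leq\log2$. Since $J$ is bounded away from zero on $[a,b]$, $t(\theta)$ is finite. The function $F$ is the least nondecreasing concave function lying above the origin and all points $(t(\theta),R(\theta))$.

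\begin{theorem}
\label{thm:tradeoff}
Fix a binary-input memoryless channel with $C>0$ and any output alphabet. If $N\to\infty$, $\ell/N\to t\in(0,\infty)$ and $I=o(N)$, then
\begin{equation}
\frac1N\log M_r^*(\ell,N,I)\to F(t).
\end{equation}
The throughput $F(t)/t$ equals $C$ if and only if $t\leq1/d$.
\end{theorem}

The chain describes the optimal scheme. A symbol is requested when its posterior lies in $[a,b]$. After the posterior leaves this interval, the decoding of further layers of the code may bring it back.

Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:layers} constructs the codes. Section~\ref{sec:binary} shows that the two meet for binary inputs and gives bounds for larger alphabets. Section~\ref{sec:iid} treats i.i.d.\ codebooks. Section~\ref{sec:numerical} evaluates the limits, and Section~\ref{sec:conclusion} concludes.

\section{Finite Block-Lengths and Requested Repetitions}
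\subsection{The Limit Imposed by a Finite Block-Length}
\label{sec:converse}
A request changes the posterior of the requested symbol through the channel, and it changes the posteriors of the other symbols through the code. The second effect is a martingale step, so it cannot increase the mean of a concave function. This gives a converse for every finite input alphabet.

\begin{theorem}
\label{thm:converse}
Let $\lambda\geq0$, and let $v\geq0$ be a continuous concave function of the input law with
\begin{equation}
\label{eq:super}
v\geq J-\lambda+\ms Tv.
\end{equation}
Every $(\ell,M,N,I,\epsilon)$ request code with $\epsilon\leq1/2$ satisfies
\begin{equation}
(1-\epsilon)\log M\leq\lambda\ell+N\max v+\log(\ell+1)+1+h(\epsilon).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $s\geq0$ define
\begin{align}
\mc G_s&=\sigma\{U,Y^{s\wedge\tau},\tau\wedge(s+1)\},\\
\mc G_s'&=\sigma\{U,Y^{(s+1)\wedge\tau},\tau\wedge(s+1)\}.
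\end{align}
Then $\mc G_0=\sigma\{U\}$, $\mc G_s\subset\mc G_s'\subset\mc G_{s+1}$ and $\{\tau>s\}\in\mc G_s$. Let $\pi_{i,s}$ be the law of $\ms c_i(U,W)$ given $\mc G_s$.

On $\{\tau>s\}$ the request $r=r_{s+1}$ is $\mc G_s$-measurable. This event is determined by $(U,W,Y^s)$, so on it $Y_{s+1}$ has law $P_{\ms c_r(U,W)}$ given $\mc G_s$ and $W$. Hence
\begin{equation}
H(W|\mc G_s)-H(W|\mc G_s')=\E[J(\pi_{r,s});\tau>s].
\end{equation}
Passing from $\mc G_s'$ to $\mc G_{s+1}$ reveals only whether $\tau=s+1$, so
\begin{equation}
H(W|\mc G_s')-H(W|\mc G_{s+1})\leq H\big(1_{\{\tau=s+1\}}\,\big|\,\tau\wedge(s+1)\big).
\end{equation}
The right sides sum to $H(\tau)$. The geometric law maximizes entropy for a given mean, so $H(\tau)\leq\log(\ell+1)+1$. Summing over $s$ and applying Fano's inequality gives
\begin{multline}
\label{eq:fano}
(1-\epsilon)\log M\leq\sum_{s\geq0}\E[J(\pi_{r_{s+1},s});\tau>s]\\
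+\log(\ell+1)+1+h(\epsilon).
\end{multline}

Now put $\Phi_s=\sum_{i=1}^Nv(\pi_{i,s})$. For each $i$, Jensen's inequality gives $\E[v(\pi_{i,s+1})|\mc G_s]\leq v(\pi_{i,s})$. For the requested position we condition on $\mc G_s'$ first and obtain, on $\{\tau>s\}$,
\begin{align}
\E[v(\pi_{r,s+1})|\mc G_s]&\leq\ms Tv(\pi_{r,s})\\
&\leq v(\pi_{r,s})-J(\pi_{r,s})+\lambda.
\end{align}
Therefore
\begin{equation}
\E[J(\pi_{r,s});\tau>s]\leq\E\Phi_s-\E\Phi_{s+1}+\lambda\P[\tau>s].
\end{equation}
Since $0\leq\Phi_s\leq N\max v$, the sum in \eqref{eq:fano} is at most $N\max v+\lambda\ell$.
\end{IEEEproof}

When the capacity-achieving input law $\pi^*$ is unique, define
\begin{equation}
\label{eq:alpha}
\alpha_y=\min_{x:\pi^*(x)>0}P_x(y),\qquad d=1-\sum_y\alpha_y.
\end{equation}
For binary inputs this agrees with \eqref{eq:d}.

\begin{corollary}
\label{cor:short}
Suppose $\pi^*$ is unique. For each $\delta\in(0,d)$ there is $c_2>0$ such that \eqref{eq:loss} holds whenever $N\leq(d-\delta)\ell$.
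\end{corollary}

\begin{IEEEproof}
With minima taken over the support of $\pi^*$, let $\phi(\pi)=\min_x\pi(x)/\pi^*(x)$. This function is concave with values in $[0,1]$, and
\begin{equation}
\ms T\phi(\pi)=\sum_y\min_x\frac{\pi(x)P_x(y)}{\pi^*(x)}.
\end{equation}
Thus $\Delta=\phi-\ms T\phi$ is continuous and nonnegative, with $\Delta(\pi^*)=d$. The compact set $\{\Delta\leq d-\delta/2\}$ excludes $\pi^*$, so $J\leq C-\kappa$ there for some $\kappa\in(0,C]$. Both on and off this set,
\begin{equation}
\kappa\Delta\geq J-C+\kappa(d-\delta/2).
\end{equation}
Hence \eqref{eq:super} holds for $v=\kappa\phi$ and $\lambda=C-\kappa(d-\delta/2)$. Thm.~\ref{thm:converse} gives the claim with $c_2=\kappa\delta/2$.
\end{IEEEproof}

For binary inputs we can find the best $v$. Let $\cav$ denote the least concave majorant on $[0,1]$. For $\lambda>0$ define
\begin{equation}
\label{eq:iterate}
v_0=0,\qquad v_{j+1}=\cav\,[J-\lambda+\ms Tv_j]^+.
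\end{equation}

\begin{theorem}
\label{thm:bellman}
For a binary-input channel, the functions $v_j$ increase to a continuous concave function $v\geq0$ that satisfies \eqref{eq:super} and $\max v=G(\lambda)$.
\end{theorem}

\begin{IEEEproof}
The recursion is monotone and $J+\ms Th=h$, so $0\leq v_j\leq v_{j+1}\leq h$. A concave function between $0$ and $h$ is continuous on $[0,1]$. By Dini's theorem $v_j$ converges uniformly to its limit $v$. The recursion is nonexpansive in the supremum norm, and hence
\begin{equation}
v=\cav\,[g]^+,\qquad g=J-\lambda+\ms Tv.
\end{equation}
This proves \eqref{eq:super}.

In any chain \eqref{eq:chain}, $\pi_{j+1}$ has conditional mean $\pi'$. On $\{T\geq j\}$ we therefore have
\begin{equation}
\label{eq:drift}
\E[v(\pi_{j+1})|\pi_j]\leq\ms Tv(\pi_j)\leq v(\pi_j)-J(\pi_j)+\lambda.
\end{equation}
Since $v(0)=v(1)=0$ and $\E[T]<\infty$, summation gives $R(\theta)-\lambda t(\theta)\leq v(\pi_1)$. Thus $G(\lambda)\leq\max v$.

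If $g\leq0$, then $v=0$ and equality holds. Suppose that $\max g>0$. The function $\tilde v(x_0,x_1)=(x_0+x_1)v(x_1/(x_0+x_1))$ is concave, being the perspective of $v$, and
\begin{equation}
\label{eq:perspective}
\ms Tv(\pi)=\sum_y\tilde v\big((1-\pi)P_0(y),\pi P_1(y)\big).
\end{equation}
So $g$ is concave and continuous, with $g(0)=g(1)=-\lambda$. Let $a$, $\pi_1$ and $b$ maximize $g(\pi)/\pi$, $g(\pi)$ and $g(\pi)/(1-\pi)$ respectively. Then $0<a\leq\pi_1\leq b<1$. The lines from $(0,0)$ to $(a,g(a))$ and from $(1,0)$ to $(b,g(b))$ support $g$. Consequently $v=g$ on $[a,b]$, and $v$ is linear on $[0,a]$ and on $[b,1]$. For this $\theta$ both inequalities in \eqref{eq:drift} are equalities, so $R(\theta)-\lambda t(\theta)=v(\pi_1)=\max v$.
\end{IEEEproof}

\subsection{Layered Codes with Periodic Requests}
\label{sec:layers}
This subsection applies to any DMC. We first describe what happens to one code symbol as the layers of a superposition code are decoded in turn.

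\begin{definition}
\label{def:rule}
A \emph{layered rule} consists of finite-valued random variables $V_0,\dots,V_K$ with $V_K=X\in\mc X$, and decisions $A_1,\dots,A_K\in\{0,1\}$. The decision $A_k$ is a function of $V^{k-1}=(V_0,\dots,V_{k-1})$ and $Z^{k-1}=(Z_1,\dots,Z_{k-1})$. Here $Z_k$ is the output of a fresh channel use with input $X$ if $A_k=1$, and is blank otherwise. Let $\rho_k$ be the law of $X$ given $(V^{k-1},Z^{k-1})$. The \emph{cost} and \emph{rate} of the rule are
\begin{equation}
t=\sum_{k=1}^K\E[A_k],\qquad R=\sum_{k=1}^K\E[A_kJ(\rho_k)].
\end{equation}
\end{definition}

The layers $V_k$ are independent of the channel noise, as they must be for a codeword that is fixed in advance.

\begin{theorem}
\label{thm:achieve}
Fix a DMC with $C>0$, a layered rule with cost $t$ and rate $R$, and $\eta>0$. There are constants $c$ and $n_0$ such that for all $n\geq n_0$ and $I\geq1$ there is an $(\ell,M,N,I,0)$ request code, without common randomness, with
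\begin{align}
N&\leq(1+3\eta)n,\\
\ell&\leq(t+\eta)n+cI,\\
\log M&\geq(R+\eta C)n-\log3.
\end{align}
\end{theorem}

The appendix contains the proof. Two devices keep the overhead at $O(I)$. First, each layer has a short reserve of parity symbols that absorbs the fluctuations of its information density. Second, a tentative decision on a layer is checked with symbols whose \emph{positions} depend on that layer. When the decision is right, these symbols carry information about the last layer at the full rate $C$, so the check wastes nothing.

\subsection{Matching Bounds for Binary Inputs}
\label{sec:binary}
The chain \eqref{eq:chain} moves the posterior in a way that depends on the channel outputs, whereas the layers are drawn before any output is seen. For binary inputs this causes no loss. Layers that reveal $X$ in small enough steps serve every output history at once, and the receiver only has to wait.

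\begin{theorem}
\label{thm:embed}
For a binary-input DMC and any $\theta=(a,\pi_1,b)$, there are layered rules with cost and rate arbitrarily close to $t(\theta)$ and $R(\theta)$ in which $\rho_k\in[a,b]$ whenever $A_k=1$.
\end{theorem}

\begin{IEEEproof}
Fix $m\geq1$. For a string $z$ of outputs let $P_x(z)=\prod_jP_x(z_j)$ and
\begin{equation}
\psi_z(u)=\frac{uP_1(z)}{uP_1(z)+(1-u)P_0(z)}.
\end{equation}
If $P_0(z)P_1(z)>0$, then $\psi_z$ is an increasing bijection of $[0,1]$. Let $\mc S$ be the finite set consisting of $0$, $1$, $\pi_1$, and the points $\psi_z^{-1}(a)$ and $\psi_z^{-1}(b)$ for all such $z$ of length at most $m$.

Let $\omega_0=\pi_1,\omega_1,\dots$ be the Markov chain on $\mc S$ that moves from each interior point to one of its two neighbors, with the probabilities that make it a martingale. It is eventually absorbed at $0$ or $1$. Let $X$ be the absorbing value, and put $V_k=\omega_{\lfloor k/m\rfloor}$. Then $\P[X=1|V^k]=V_k$.

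For the moment allow infinitely many rounds $k$. By Bayes' rule $\rho_k=\psi_z(V_{k-1})$, where $z$ lists the outputs obtained before round $k$. Set $A_k=1$ exactly when $\rho_k\in[a,b]$ and fewer than $m$ requests have been made.

The first request is made at posterior $\pi_1$. Consider any request before the $m$th, and let $\pi'$ be the posterior just after it.
\begin{itemize}
\item Suppose $\pi'\in[a,b]$. Each value $\omega_j$ is held for $m$ rounds, and the requests made during this time occupy consecutive rounds starting with the first. The next request is therefore made before $\omega$ moves, at posterior $\pi'$.
\item Suppose $0<\pi'<a$. Until the next request, the posterior moves between neighboring points of $\psi_z(\mc S)$. This set contains $0$ and $a$, so the posterior hits one of them without passing it. A posterior is a bounded martingale, so it hits $a$ with probability $\pi'/a$. The case $b<\pi'<1$ is symmetric.
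\item If $\pi'\in\{0,1\}$, no further request is made.
\end{itemize}
The posteriors at the successive requests thus have the law of $\pi_1,\dots,\pi_{T\wedge m}$ in \eqref{eq:chain}.

Keeping $K$ rounds and replacing $V_K$ by $X$ gives a layered rule. By monotone convergence, its cost and rate tend to $t(\theta)$ and $R(\theta)$ as $K\to\infty$ and then $m\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:critical}]
Part (b) is Cor.~\ref{cor:short}. For (a), take $\theta^*=(\pi^*,\pi^*,\pi^*)$. At each step the chain returns to $\pi^*$ with probability $\ms T\phi(\pi^*)=1-d$, where $\phi$ is as in the proof of Cor.~\ref{cor:short}. Hence
\begin{equation}
\label{eq:corner}
t(\theta^*)=1/d,\qquad R(\theta^*)=C/d.
\end{equation}
Thm.~\ref{thm:embed} gives rules with $R=Ct$ exactly and with $t$ arbitrarily close to $1/d$. Choose such a rule and $\eta>0$ so that $1+3\eta\leq(d+\delta)(t+\eta)$, and put
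\begin{equation}
n=\lfloor(\ell-cI)/(t+\eta)\rfloor.
\end{equation}
If $n\geq n_0$, Thm.~\ref{thm:achieve} gives a code of block-length at most $(d+\delta)\ell$ and latency at most $\ell$, with $\log M\geq(t+\eta)nC-\log3\geq\ell C-O(I)$. Its codewords can be padded to length $N$. If $n<n_0$, then $\ell=O(I)$ and $M=1$ suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:tradeoff}]
Thms.~\ref{thm:converse} and \ref{thm:bellman} bound the upper limit by $\lambda t+G(\lambda)$ for every $\lambda>0$, and hence by $F(t)$.

For the lower limit, first take a DMC. Two layered rules can be mixed by giving them equal depth with idle rounds and recording the choice of rule in $V_0$. The set $\mc A$ of their (cost, rate) pairs is therefore convex, and it contains $(0,0)$. Rates are at most $\log2$. So
\begin{equation}
\tilde F(t)=\sup\{R:(t',R)\in\mc A,\ t'\leq t\}
\end{equation}
is bounded, nondecreasing and concave. Concave duality and Thm.~\ref{thm:embed} give, for $t>0$,
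\begin{equation}
\tilde F(t)=\inf_{\lambda>0}\Big\{\lambda t+\sup_{(t',R)\in\mc A}(R-\lambda t')\Big\}\geq F(t).
\end{equation}
Given $\delta\in(0,1)$, choose a rule with cost at most $t$ and rate at least $F(t)-\delta$. Choose $\eta$ so that $(1-\delta)(1+3\eta)\leq1$ and $(1-\delta)(t+\eta)<t$. Apply Thm.~\ref{thm:achieve} with $n=\lfloor(1-\delta)N\rfloor$. Since $I=o(N)$, the block-length and latency constraints hold for large $N$. Letting $\delta\to0$ proves the limit for a DMC.

For a general output alphabet, take densities with respect to $P_0+P_1$, and let the receiver quantize $P_1(y)\in[0,1]$ into $m$ equal intervals. A code for the resulting DMC is a code for the original channel. Mark the quantities of this DMC by $(m)$. Quantization replaces each density in \eqref{eq:perspective} by its average over a cell, which changes it by at most $1/m$. By uniform continuity of $\tilde v$, we have $\ms T^{(m)}v\to\ms Tv$ uniformly for every continuous $v$. In particular $J^{(m)}\to J$ uniformly. By induction each iterate in \eqref{eq:iterate} converges uniformly, so Thm.~\ref{thm:bellman} yields $\liminf_mG^{(m)}(\lambda)\geq G(\lambda)$.

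Pass to a subsequence on which $F^{(m)}(t)$ tends to its lower limit. Each $G^{(m)}$ is nonincreasing and vanishes for $\lambda\geq\log2$. We may thus choose asymptotic minimizers $\lambda_m\leq\log2$ in the definition of $F^{(m)}(t)$, and assume that $\lambda_m\to\lambda_\infty$. For each $\lambda>\lambda_\infty$,
\begin{equation}
\lim F^{(m)}(t)\geq\lambda_\infty t+G(\lambda)\geq F(t)-(\lambda-\lambda_\infty)t.
\end{equation}
Hence $\liminf_mF^{(m)}(t)\geq F(t)$, which proves the limit in general.

Finally, $G(C)=0$ gives $F(t)\leq Ct$. By \eqref{eq:corner}, which holds for any output alphabet, $G(\lambda)\geq[C-\lambda]^+/d$. Thus $F(t)=Ct$ for $t\leq1/d$. For $t>1/d$, Cor.~\ref{cor:short} gives $F(t)<Ct$.
\end{IEEEproof}

With three or more inputs the posterior has more than one dimension, and the waiting argument is not available. We obtain the following bounds.

\begin{corollary}
\label{cor:general}
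Consider a DMC with $C>0$ and a unique capacity-achieving input law, and define $\alpha_y$ by \eqref{eq:alpha}. Then Thm.~\ref{thm:critical}(a) holds with $1-\max_y\alpha_y$ in place of $d$, and Thm.~\ref{thm:critical}(b) holds with $d=1-\sum_y\alpha_y$. In particular, capacity can be approached with $N/\ell$ bounded above by a constant less than $1$ if and only if some output is reachable from every input in the support of $\pi^*$.
\end{corollary}

\begin{IEEEproof}
Part (b) is Cor.~\ref{cor:short}. For (a), let $y_0$ attain $\alpha=\max_y\alpha_y<1$, and let $X\sim\pi^*$. If $\alpha=0$, use the rule that requests $X$ once. Otherwise put $V_0=1$. For $0<k<K$, given $X$ and $V^{k-1}$, let $V_k=1$ with probability $V_{k-1}\alpha/P_X(y_0)$ and let $V_k=0$ otherwise. Set $A_k=1$ exactly when $V_{k-1}=1$ and $Z_1=\dots=Z_{k-1}=y_0$. This event is a single value of $(V^{k-1},Z^{k-1})$, and
\begin{equation}
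\P[X=x,A_k=1]=\pi^*(x)\alpha^{k-1}.
\end{equation}
Every request is thus made at posterior $\pi^*$. So $R=Ct$, and $t\to1/(1-\alpha)$ as $K\to\infty$. The proof of Thm.~\ref{thm:critical}(a) now applies.
\end{IEEEproof}

\subsection{The Limitation of I.I.D.\ Codebooks}
\label{sec:iid}
The achievability results of \cite{PPV,CWW} draw all code symbols independently from one law $\pi_0$. We show that this ensemble cannot replace the layered one.

Observe a single symbol with prior $\pi$ repeatedly, and let $\rho_j$ be its posterior before the $j$th observation. With the supremum taken over bounded stopping times $T\geq0$ of the observations, define
\begin{align}
\label{eq:stopping}
u_\lambda(\pi)&=\sup_T\E\sum_{j=1}^T\big(J(\rho_j)-\lambda\big),\\
F_{\rm iid}(t)&=\inf_{\lambda>0}\{\lambda t+u_\lambda(\pi_0)\}.
\end{align}
Then $0\leq u_\lambda\leq\log|\mc X|$. Conditioning on the first observation gives $u_\lambda=[J-\lambda+\ms Tu_\lambda]^+$, which is \eqref{eq:iterate} without the concave envelope.

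\begin{theorem}
\label{thm:iid}
On a DMC, draw $M=\lceil e^{NR}\rceil$ codewords of length $N$ with i.i.d.\ symbols of law $\pi_0$. Suppose $R>F_{\rm iid}(t)$ and $0<t'<t$. With probability tending to one as $N\to\infty$, every zero-error request code that uses this codebook has $\ell\geq t'N$.

If the input is binary and $P_0(y)\neq P_1(y)$ for all $y$, there is $\gamma\in(0,C)$ such that $F_{\rm iid}(t)\leq Ct-\gamma(t-1)$ for all $t$ and $\pi_0$.
\end{theorem}

The appendix contains the proof. The request rule may depend on the codebook. On the channels of the second statement, an i.i.d.\ codebook of rate $R>C$ asymptotically needs $\ell/N\geq(R-\gamma)/(C-\gamma)>R/C$. Its throughput is therefore bounded away from capacity.

\section{Numerical Results}
\label{sec:numerical}
For the BSC, the part of the tradeoff just beyond the critical point has a closed form. Here $J(q)=h(p+(1-2p)q)-h(p)$.

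\begin{corollary}
\label{cor:bsc}
For a BSC with $0<p<1/2$,
\begin{equation}
\label{eq:bsc}
F(t)=C+(t-1)\,J\!\left(\frac{pt}{t-1}\right)
\end{equation}
whenever $1/(1-2p)\leq t\leq1/\big(1-p-\sqrt{p(1-p)}\big)$.
\end{corollary}

\begin{IEEEproof}
Put $q=pt/(t-1)$. The range of $t$ corresponds to $\sqrt p/(\sqrt p+\sqrt{1-p})\leq q\leq1/2$. Take $\theta=(q,1/2,1-q)$. From each of the states $q$, $1/2$ and $1-q$, the posterior $\pi'$ lies outside the open interval $(q,1-q)$, and $\E\min\{\pi',1-\pi'\}=p$. The chain thus survives each step with probability $p/q$, and it then sits at $q$ or $1-q$. Hence $t(\theta)=q/(q-p)=t$, and $R(\theta)$ is the right side of \eqref{eq:bsc}.

For the converse, let $c=J'(q)\geq0$ and $\lambda=J(q)-c(q-p)\geq0$. Define $v=J-\lambda+cp$ on $[q,1-q]$ and $v(\pi)=c\min\{\pi,1-\pi\}$ elsewhere. The pieces meet tangentially, so $v$ is concave and
\begin{equation}
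J(\pi)-\lambda+cp\leq v(\pi)\leq c\min\{\pi,1-\pi\}
\end{equation}
for all $\pi$. One channel use identifies a bit with error probability at most $p$, so $\ms Tv\leq cp$ and \eqref{eq:super} holds. Thms.~\ref{thm:tradeoff} and \ref{thm:converse} give $F(t)\leq\lambda t+C-\lambda+cp$. Since $(t-1)(q-p)=p$, this equals the right side of \eqref{eq:bsc}.
\end{IEEEproof}

Table~\ref{tab:bsc} uses the BSC of \cite{CWW}, with $p=0.0789$, $C=0.602$ bits and $d=0.842$. All entries are limits as $N\to\infty$, not finite-length results. The cyclic column is $C+(t-1)J(p)$, the information per code symbol when i.i.d.\ uniform bits are sent in cyclic order and the copies are combined.

The next column is $F_{\rm iid}$ for uniform $\pi_0$. By symmetry, the optimal rule in \eqref{eq:stopping} stops when one output value leads the other by a fixed margin. Margins $1$ and $2$ determine the range shown, where
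\begin{equation}
F_{\rm iid}(t)=C+(t-1)\frac{J(p)+2p(1-p)C}{1+2p(1-p)}.
\end{equation}

\begin{table}[t]
\centering
\caption{Code rate in bits per code symbol at latency $\ell=tN$ on the BSC with $p=0.0789$.}
\label{tab:bsc}
\begin{tabular}{c|cccc}
\hline
$t$ & Cyclic & $F_{\rm iid}(t)$ & $F(t)$ & $Ct$\\
\hline
1.000 & 0.602 & 0.602 & 0.602 & 0.602\\
1.187 & 0.639 & 0.649 & 0.714 & 0.714\\
1.300 & 0.662 & 0.677 & 0.767 & 0.782\\
1.400 & 0.682 & 0.702 & 0.800 & 0.842\\
1.500 & 0.702 & 0.727 & 0.829 & 0.903\\
\hline
\end{tabular}
\end{table}

A code of rate $0.8$ bits needs $1.99$ channel uses per code symbol under cyclic repetition. A uniform i.i.d.\ codebook needs at least $1.79$ under any request rule, while the optimum is $1.40$. Most of the available gain in this example thus requires a change of codebook.

For the Gaussian channel with inputs $\pm1$ and noise variance $\sigma^2$, we have $d=\operatorname{erf}(1/(\sigma\sqrt2))$. At $\sigma=0.979$ the capacity is $0.5$ bits and $d=0.693$. By Thm.~\ref{thm:tradeoff}, a code of rate $0.72$ bits can approach this capacity.

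\section{Conclusion}
\label{sec:conclusion}
When the receiver chooses which symbols of a fixed codeword are sent, a binary-input memoryless channel can be used at capacity exactly when the limiting ratio $N/\ell$ is at least the total variation distance $d$. On a binary-input DMC, any fixed ratio above $d$ retains the expansion $\ell C-O(I)$. Below $d$, the first-order throughput is given by a two-threshold Markov chain. The optimal codes are decoded in stages, and each stage makes some symbols uncertain enough to be worth repeating.

Two questions remain open. For larger input alphabets, the bounds of Cor.~\ref{cor:general} do not meet in general. Also, our codes are found by random selection and may use many layers, so we make no claim about their complexity or their performance at short block-lengths.

\section{Appendix}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:achieve}]
Constants in $O(\cdot)$ depend only on the channel, the rule and $\eta$. Let $\pi^*$ be a capacity-achieving input law with output law $Q$, and let $\imath(x;y)=\log(P_x(y)/Q(y))$. Let $b_0$ bound $|\imath(x;y)|$ over all pairs with $\pi^*(x)P_x(y)>0$. Since $C>0$, some $x_0$ in the support of $\pi^*$ has $P_{x_0}\neq Q$. The law $Q'=(Q+P_{x_0})/2$ differs from $Q$ and has the same support.

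\emph{1) Layer rates.}
Let $R_k=\ms I(V_k;Z^k|V^{k-1})$ and $D_k=\ms I(X;Z^k|V^k)$. Given $(X,V^{k-1})$, the outputs $Z^k$ are independent of $V_k$. Hence
\begin{align}
R_k+D_k&=\ms I(X;Z^k|V^{k-1})\\
&=D_{k-1}+\E[A_kJ(\rho_k)].
\end{align}
Since $D_0=D_K=0$, we have $\sum_kR_k=R$. Put $\beta=\eta/K$ and
\begin{equation}
M_k=\lceil e^{n(R_k+\beta C)}\rceil,\quad L=\lceil2\beta n\rceil,\quad L'=\lceil\log^2n\rceil.
\end{equation}
A message is a tuple $w=(w_1,\dots,w_K)$ with $1\leq w_k\leq M_k$, and $w^k$ denotes its first $k$ entries. There are at least $e^{n(R+\eta C)}$ messages.

\emph{2) Codebook.}
A codeword has three parts. All draws are independent except as specified.
\begin{itemize}
\item The \emph{core} has $n$ positions. For each position $i$ draw $V_0(i)$, shared by all messages. For each prefix $w^k$ draw $V_k(i;w^k)$ from $P_{V_k|V^{k-1}}$, given the earlier layers of that prefix. The code symbol is $V_K(i;w)$.
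\item \emph{Parity block} $k$, for $k\leq K$, has $L$ symbols. They are drawn i.i.d.\ from $\pi^*$ for each prefix $w^k$.
\item \emph{Check block} $(k,j)$, for $k<K$ and $j\leq L'$, has $L'$ pairs of positions. For each prefix $w^k$ draw a \emph{key} of $L'$ fair bits. For each full message draw a \emph{payload} of $L'$ i.i.d.\ symbols of law $\pi^*$. In each pair, the position named by the key bit holds the payload symbol, and the other position holds $x_0$.
\end{itemize}
The block-length is at most $n+KL+2KL'^2$, which is at most $(1+3\eta)n$ for large $n$.

\emph{3) One pass.}
Ignore the period $I$ for now. A pass has $K$ stages. Stage $k$ begins with an accepted prefix $\hat w^{k-1}$. At each core position $i$, the receiver evaluates $A_k$ from the layers of this prefix and the earlier outputs $Z^{k-1}(i)$. It requests the positions with $A_k=1$, which defines $Z_k(i)$.

Each candidate $m\leq M_k$ is given the initial score
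\begin{equation}
\label{eq:score}
\sum_{i=1}^n\log\frac{P_{Z^k|V^k}\big(Z^k(i)\,\big|\,V^k(i;\hat w^{k-1},m)\big)}{P_{Z^k|V^{k-1}}\big(Z^k(i)\,\big|\,V^{k-1}(i;\hat w^{k-1})\big)}.
\end{equation}
When a symbol of parity block $k$ is received as $y$, each score increases by $\imath(x;y)$, where $x$ is that candidate's symbol.

The stage proceeds in trials $j=1,2,\dots$. In trial $j$ the receiver continues through parity block $k$ until some score is at least $\log M_k+j$. It then nominates the least candidate with such a score.

If $k<K$, the nominee is checked. The receiver goes through check block $(k,j)$ and requests from each pair the position named by the nominee's key. It sums $\log(Q(y)/Q'(y))$ over the outputs until the sum leaves $(-1,\log n)$. At the upper exit it accepts the nominee as $\hat w_k$, and the stage ends. At the lower exit it begins the next trial. Call a check \emph{retained} if its nominee equals the value eventually accepted in its stage.

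In stage $K$, the initial score \eqref{eq:score} is increased by $\imath(x;y)$ for every output $y$ of every retained check, where $x$ is the candidate's payload symbol. Each nominee $m$ yields the estimate $(\hat w^{K-1},m)$. The transmitter terminates if the estimate is correct, and otherwise the next trial begins.

The pass is abandoned if it runs out of symbols in a block, needs more than $L'$ trials in a stage, or meets a zero denominator in \eqref{eq:score}.

\emph{4) The ideal pass.}
Fix the message $w$ and average over the codebook. In the \emph{ideal pass} the parity and check blocks are infinitely long and the number of trials is unlimited. Also, a wrong nominee is treated as rejected when its check ends, whatever the outcome. Every stage then begins with the correct prefix. The tuples $(V^K(i;w),Z^K(i))$, $i\leq n$, are i.i.d.\ with the law of Def.~\ref{def:rule}.

Consider stage $k$, and generate the outputs of its whole parity block in advance. Condition on the transmitted codeword, its layers, the earlier stages, and the core and parity outputs. The layer $k$ symbols, parity symbols and (for $k=K$) payloads of a wrong candidate still have their original laws. The exponential of its score is therefore a nonnegative martingale of mean one, indexed by the number of parity symbols. By the maximal inequality and a union bound,
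\begin{equation}
\label{eq:wrong}
\P[\text{some wrong score ever reaches }\log M_k+j]\leq e^{-j}.
\end{equation}

Each check uses a fresh block. Given the past, its outputs are i.i.d.\ with law $Q$ if the nominee is right. If the nominee is wrong, its key is independent of the true key, and the outputs are i.i.d.\ with law $Q'$. The maximal inequality for the likelihood ratio and Hoeffding's inequality give the following conditional bounds, for some $b_1>0$.
\begin{itemize}
\item A right nominee is rejected with probability at most $e^{-1}$. The length of its check has second moment $O(\log^2n)$.
\item A wrong nominee reaches the upper exit with probability at most $1/n$. The length of its check has mean $O(1)$.
\item In both cases the length exceeds $L'$ with probability $O(e^{-b_1L'})$.
\end{itemize}

Let $\nu_k$ be the number of trials in stage $k$. Suppose that $\nu_k\geq2j$ and that the event in \eqref{eq:wrong} does not occur. Then trials $j,\dots,2j-1$ all reject a right nominee, which has probability at most $e^{-j}$. Hence
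\begin{equation}
\label{eq:trials}
\P[\nu_k\geq2j]\leq2e^{-j},
\end{equation}
and $\E[\nu_k]=O(1)$. Checks of wrong nominees therefore take $O(1)$ channel uses in expectation.

Let $\Gamma$ be the total length of the retained checks, which are exactly the checks of right nominees. Let $\Xi$ be their contribution to the score of the true candidate in stage $K$. Minkowski's inequality with \eqref{eq:trials}, and Wald's identity applied to each check, give
\begin{equation}
\label{eq:checks}
\E[\Gamma^2]=O(\log^2n),\quad \E[\Xi]=C\,\E[\Gamma],\quad|\Xi|\leq b_0\Gamma.
\end{equation}

\emph{5) Parity symbols in the ideal pass.}
Let $\sigma_k$ be the number of parity symbols used in stage $k$. Let $S_s$ be the score of the true candidate after $s$ parity symbols. Its core part is a sum of $n$ bounded i.i.d.\ terms of mean $R_k$. By \eqref{eq:checks},
\begin{align}
\E[S_0]&=nR_k+1_{\{k=K\}}C\,\E[\Gamma],\\
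\label{eq:variance}
\E[(S_0-nR_k)^2]&=O(n).
\end{align}
The decision to request the next parity symbol is independent of that symbol and its output. So $\E[S_{\sigma_k\wedge s}-S_0]=C\,\E[\sigma_k\wedge s]$ for every $s$. A symbol is requested in trial $j$ only when all scores are below $\log M_k+j$, and thus
\begin{equation}
S_{\sigma_k\wedge s}-S_0\leq[\log M_k-S_0]^++\nu_k+b_0.
\end{equation}
The inequality $[x-y]^+\leq x^2/(4y)$ for $y>0$, together with \eqref{eq:variance}, gives
\begin{equation}
\E[S_0-\log M_k]^+\leq\frac{\E[(S_0-nR_k)^2]}{4n\beta C}=O(1).
\end{equation}
Hence $\E[\log M_k-S_0]^+=\log M_k-\E[S_0]+O(1)$. Letting $s\to\infty$,
\begin{equation}
\label{eq:parity}
\E[\sigma_k]\leq n\beta-1_{\{k=K\}}\E[\Gamma]+O(1).
\end{equation}
The core takes $nt$ channel uses in expectation, and the checks take $\E[\Gamma]+O(1)$. The term $\E[\Gamma]$ cancels against \eqref{eq:parity}. The ideal pass therefore has expected length at most $(t+\eta)n+O(1)$.

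\emph{6) The actual pass.}
Run the two passes with the same symbols and noise. They coincide, and end in termination, unless one of the following occurs in the ideal pass:
\begin{itemize}
\item some $\nu_k$ exceeds $L'$;
\item some check is longer than $L'$;
\item a wrong nominee reaches the upper exit;
\item some $\sigma_k$ exceeds $L$.
\end{itemize}
The first three events have probability $O(1/n)$ by step 4. If $\sigma_k>L$ and $\nu_k\leq L'$, then $S_L<\log M_k+L'$, so
\begin{equation}
S_L-nR_k-LC<-n\beta C+L'+1.
\end{equation}
The left side has second moment $O(n)$. By Chebyshev's inequality this event also has probability $O(1/n)$.

\emph{7) Periodic requests and decoding.}
Divide a pass into \emph{runs}: the core requests of one stage, the parity requests of one trial, or one check. The list of positions for a run is known when it begins. Only the point at which it ends depends on its outputs.

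Give a run of length $s\geq0$ exactly $I(\lfloor s/I\rfloor+1)$ channel uses. The surplus uses continue down the list, or request position $1$ if the list is exhausted, and their outputs are ignored. A parity symbol whose output was ignored is requested afresh when it is needed. Requests and estimates now obey the period $I$. The law of the outputs that are used is unchanged, and each run is longer by at most $I$.

The ideal pass has at most $K+2\sum_k\nu_k$ runs, which is $O(1)$ in expectation. The length of the actual pass is bounded by a constant $T_{\max}=O(nI)$. By step 6, its expected length is at most
\begin{equation}
(t+\eta)n+O(I)+T_{\max}O(1/n)=(t+\eta)n+O(I).
\end{equation}

\emph{8) A deterministic zero-error code.}
For a given codebook and message $w$, let $T_w$ be the expected length of a pass and $\epsilon_w$ the probability that it is abandoned. Put $\chi_w=T_w+4\epsilon_wT_{\max}$. The mean of $\chi_w$ over codebooks and messages is at most $(t+\eta)n+O(I)$. It is also at most $T_{\max}(1+O(1/n))$.

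Fix a codebook whose average of $\chi_w$ does not exceed this mean, and discard the messages with $\chi_w>2T_{\max}$. For large $n$, Markov's inequality shows that at least a third of the messages remain. Their average of $\chi_w$ is no larger than before, and each has $\epsilon_w\leq1/2$.

The receiver continues to work with the full codebook, and it starts a new pass whenever one is abandoned. Given the message, the passes are independent. A remaining message thus has expected latency
\begin{equation}
\frac{T_w}{1-\epsilon_w}\leq T_w+2\epsilon_wT_{\max}\leq\chi_w.
\end{equation}
Termination occurs only on a correct estimate, so the error probability is zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:iid}]
Restrict $\mc X$ to the support of $\pi_0$. Choose $\lambda,\delta>0$ with $R\geq\lambda t+u_\lambda(\pi_0)+3\delta$, and let $s=\lfloor tN\rfloor$. A \emph{transcript} $z$ is a list of $s$ pairs $(r_j,y_j)$ of positions and outputs. Let $\bar X$ have $N$ i.i.d.\ symbols of law $\pi_0$. Define
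\begin{align}
\Lambda(z|x)&=\prod_{j=1}^sP_{x_{r_j}}(y_j),\qquad\Lambda(z)=\E[\Lambda(z|\bar X)],\\
\mc B_z&=\{x\in\mc X^N:\Lambda(z|x)\leq Me^{-\delta N}\Lambda(z)\}.
\end{align}
Transcripts with $\Lambda(z)=0$ never occur. For any other $z$, the variables
\begin{equation}
\xi_w=\frac{\Lambda(z|\ms c(w))}{\Lambda(z)}1_{\{\ms c(w)\in\mc B_z\}}
\end{equation}
are i.i.d.\ and nonnegative. They have mean $\mu_z\leq1$ and second moment at most $Me^{-\delta N}$. Chernoff's bound, with $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, gives
\begin{equation}
\P\Big[\frac1M\sum_w\xi_w<\mu_z-\frac1N\Big]\leq\exp\Big(-\frac{e^{\delta N}}{2N^2}\Big).
\end{equation}
There are only $(N|\mc Y|)^s$ transcripts. With probability tending to one, the codebook therefore satisfies
\begin{equation}
\label{eq:cover}
\frac1M\sum_w\xi_w\geq\mu_z-\frac1N\quad\text{for all }z.
\end{equation}

Fix such a codebook and a zero-error request code that uses it, and condition on $U$. Run the request functions for $s$ steps regardless of termination, and call the transcript $Z$. Let $\bar\P$ describe the same requests when $\bar X$ is sent in place of $\ms c(W)$. A transcript consistent with the request functions has $\bar\P$-probability $\Lambda(z)$. Multiplying \eqref{eq:cover} by $\Lambda(z)$ and summing over these transcripts gives
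\begin{equation}
\P[\ms c(W)\in\mc B_Z]\geq\bar\P[\bar X\in\mc B_Z]-1/N.
\end{equation}
If $\tau\leq s$, then $W$ is one of the $s$ estimates determined by $Z$. By the definition of $\mc B_z$, this implies $\P[\tau\leq s,\ms c(W)\in\mc B_Z]\leq se^{-\delta N}$. Hence
\begin{equation}
\label{eq:late}
\P[\tau>s]\geq\bar\P[\bar X\in\mc B_Z]-1/N-se^{-\delta N}.
\end{equation}

Under $\bar\P$, the posterior of $\bar X$ after $j$ steps is a product $\prod_i\pi_{i,j}$. A request for position $i$ changes only the $i$th factor. It raises the relative entropy $D(\pi_{i,j}\|\pi_0)$ by $J(\pi_{i,j})$ in conditional mean. Since $u_\lambda\geq J-\lambda+\ms Tu_\lambda$, the process
\begin{equation}
\sum_{i=1}^N\big[D(\pi_{i,j}\|\pi_0)+u_\lambda(\pi_{i,j})\big]-\lambda j
\end{equation}
is a supermartingale. It has bounded increments and starts at $Nu_\lambda(\pi_0)$. By Azuma's inequality and $u_\lambda\geq0$, with probability $1-o(1)$,
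\begin{equation}
\label{eq:divsum}
\sum_iD(\pi_{i,s}\|\pi_0)\leq N(u_\lambda(\pi_0)+\lambda t+\delta).
\end{equation}
Moreover,
\begin{equation}
\log\frac{\Lambda(Z|\bar X)}{\Lambda(Z)}=\sum_i\log\frac{\pi_{i,s}(\bar X_i)}{\pi_0(\bar X_i)}.
\end{equation}
Given $Z$, the terms on the right are independent with uniformly bounded variances, and their means sum to the left side of \eqref{eq:divsum}. By Chebyshev's inequality the sum is at most $N(R-\delta)$ with probability $1-o(1)$. All of these estimates are uniform in the request functions. So \eqref{eq:late} gives $\P[\tau>s]\geq1-o(1)$, and $\ell\geq t'N$ for large $N$.

For the second statement, the assumption means that every output moves the posterior away from $\pi^*$. By continuity, some neighborhood of $\pi^*$ contains no two consecutive posteriors. Outside it, $J\leq C-2\gamma$ for some $\gamma\in(0,C/2]$. Take $\lambda=C-\gamma$. Any two consecutive terms in \eqref{eq:stopping} then sum to at most $0$, and a single term is at most $\gamma$. Thus $u_\lambda\leq\gamma$ and $F_{\rm iid}(t)\leq Ct-\gamma(t-1)$.
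\end{IEEEproof}

\end{document}
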